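\documentclass[11pt]{article}

\usepackage{amsfonts,amssymb,amsmath,enumitem}
\usepackage[margin=1in]{geometry}

\newcommand{\FF}{\vspace*{\medskipamount}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\qed}{\hfill $\square$ \smallbreak}
\newenvironment{proof}{\noindent{\bf Proof:}}{\qed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\parskip 1ex

\title{Long-Lived Exclusive Selection with an Optimal Range of Names\\ in Polylogarithmic Amortized Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $n$ asynchronous crash-prone processes that repeatedly acquire and release exclusive integer names, communicating through read-write registers of unbounded size.
A process may hold any number of names.
We give a deterministic wait-free algorithm in which every acquired name is at most $h+2c-1$, where $h$ names are held and $c$ are being requested at some moment during the operation.
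Each operation makes $\cO(\log^2 k)$ accesses to an atomic snapshot object, where $k\le n$ is a known bound on the number of concurrent requests.
With known snapshot implementations, the amortized number of reads and writes is polylogarithmic in~$n$ in executions of any length.
It is $\cO(\log^5 n)$ in the worst case if the number of operations has a known polynomial bound.
In particular, these bounds hold for long-lived renaming into the optimal range of $2\kappa-1$ names, where $\kappa$ is the point contention; the best previous bound for that problem was $\cO(\kappa^4)$ steps.
We also settle the two open problems of Chlebus and Kowalski about selection without releases.
Our algorithm gives wait-free solutions to their Repository and Mining-Names problems that leave at most $2n-2$ registers or names unused, in place of $(n+2)(n-1)$.
We prove that $2n-2$ is exactly optimal for deterministic wait-free Mining-Names.
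That problem can be solved with $n$ registers of unbounded size, but for $n\ge 2$ not with finitely many registers of bounded size.
\end{abstract}

\section{Introduction}

We consider $n$ processes, numbered from $1$ to $n$, that run asynchronously, may crash, and communicate by reading and writing shared registers.
They ask for positive integers, called \emph{names}, again and again, and may give them back.
No name may be in use twice at the same time, and the names should be as small as possible.
All algorithms in this paper are deterministic.

In the problem we call \emph{Allocation}, operation \texttt{Acquire} returns a name, and operation \texttt{Release}$(x)$ gives back a name~$x$ that the caller holds.
A process performs one operation at a time, but it may hold many names.
At a given moment, let $h$ be the number of completed \texttt{Acquire} operations minus the number of completed \texttt{Release} operations.
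Let $c$ be the number of \texttt{Acquire} operations that have been invoked and have not returned, including those of crashed processes.
We require the following.
\begin{description}
\item[\sf Exclusivity:]
If two \texttt{Acquire} operations return the same name, then the \texttt{Release} matching one of them is invoked before the other returns.
\item[\sf Compactness:]
If an \texttt{Acquire} operation returns $x$, then $x\le h+2c-1$ at some moment during that operation.
\end{description}

\emph{Long-lived renaming} is the case in which a process holds at most one name.
The \emph{point contention} $\kappa$ of an operation is then the largest value of $h+c$ during it, and Compactness gives a name in $[2\kappa-1]$, where $[x]=\{1,\ldots,x\}$.

Chlebus and Kowalski~\cite{ChlebusK} introduced two problems in which nothing is released.
In \emph{Mining-Names}, every process keeps committing to new names.
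No two processes may commit to the same integer, and in every infinite execution only finitely many positive integers may remain unused.
In \emph{Repository}, the processes keep depositing values in registers $R[1],R[2],\ldots$.
A deposited value must never be overwritten, and only finitely many of these registers may remain without a deposit.
Chlebus and Kowalski solved both problems with at most $2n-2$ unused items in a non-blocking way, and with at most $(n+2)(n-1)$ in a wait-free way.
They proved a lower bound of $n-1$.
They asked whether a wait-free repository can leave only $o(n^2)$ registers unused, and whether Mining-Names can be solved with finitely many registers.

\paragraph{Contributions of this paper.}

We give a wait-free solution to Allocation in which \texttt{Acquire} makes $\cO(\log^2 k)$ accesses to an atomic snapshot object and \texttt{Release} makes one.
Here $k$ is a known upper bound on~$c$, and one can always take $k=n$.
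In terms of reads and writes, the amortized cost of an operation is polylogarithmic in~$n$ in every execution.
The worst-case cost is $\cO(\log^5 n)$ if the number of operations has a known polynomial bound.
To our knowledge, this is the first deterministic read-write algorithm for long-lived renaming into $\cO(\kappa)$ names with polylogarithmic cost in either sense.
If the point contention is known to be at most~$k$, we also obtain long-lived $(2\kappa-1)$-renaming in $\cO(k^2\log^2 k)$ worst-case steps, independently of $n$ and of the length of the execution.

These results use registers of unbounded size, and the fast snapshot implementations may use unboundedly many of them.
The range of names adapts to the actual contention, whereas the step bounds are in terms of $n$ and~$k$.

Without releases, the $m$th name returned by our algorithm is at most $m+2n-2$.
This gives wait-free solutions to Repository and Mining-Names with at most $2n-2$ unused items.
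We prove that every wait-free solution to Mining-Names leaves at least $2n-2$ integers unused in some execution.
We also show that $n$ unbounded registers suffice for Mining-Names, while a shared memory with finitely many states does not when $n\ge2$.

The algorithm rests on three ideas.
First, processes reserve names for each other.
They cannot agree on the reservations, so each request has a set of candidates.
Independent helping can create $n$ candidates for each of $n$ requests, which is the source of the quadratic loss in~\cite{ChlebusK}.
We show that $a$ helpers can thin all the sets in $\cO(\log k)$ rounds so that at most $a-1$ surplus candidates remain \emph{in total}.
Second, thinning may remove a candidate just as its slow owner is about to take it.
The owner therefore guards its whole set of candidates, and the guard lapses only when the set has shrunk by a constant factor.
This limits the number of retries to $\cO(\log k)$.
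Third, guards occupy names, so the optimal range may lack room for all the requests.
We serve only as many as fit, and show that a severe shortage can occur only just after many requests have been served.

\paragraph{Related work.}

Renaming originates with Attiya et al.~\cite{AttiyaBDPR}.
For one-time renaming of $k$ processes into $2k-1$ names, Afek and Merritt~\cite{AfekM} gave an adaptive algorithm with $\cO(k^2)$ steps, and Chlebus and Kowalski~\cite{ChlebusK} gave one with $\cO(k)$ steps for a known~$k$.
The latter paper also obtains $\cO(k)$ names in a number of steps polylogarithmic in $k$ and in the range of original names.
The $\Omega(k)$ lower bounds of~\cite{AlistarhACGG,ChlebusK} need a very large range of original names.
Here that range is $[n]$, and our polylogarithmic bounds depend on~$n$.

Burns and Peterson~\cite{BurnsP} solved long-lived renaming with $2k-1$ names for contention~$k$, and showed that this range is necessary.
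Moir and Anderson~\cite{MoirA} began the search for fast long-lived solutions.
Moir and Garay~\cite{MoirG} obtained $k(k+1)/2$ names in $\cO(k^2)$ steps and $2k-1$ names in $\cO(k^4)$ steps, with a bounded number of registers.
Attiya and Fouren~\cite{AttiyaF} obtained $2\kappa-1$ names in $\cO(\kappa^4)$ steps, with no known bound on contention; their algorithm also has processes obtain names for each other.
Brodsky et al.~\cite{BrodskyEW} gave faster algorithms that use stronger primitives or synchrony.
A finite relative of Mining-Names is the at-most-once problem, for which Kentros and Kiayias~\cite{KentrosK} gave an algorithm that leaves at most $2n-2$ jobs undone.

We use several known techniques.
Moving to the midpoint of the values in the most advanced round is a standard way to reach approximate agreement; see Aspnes and Herlihy~\cite{AspnesH}.
Okun~\cite{Okun} applied approximate agreement to synchronous one-time renaming.
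The principle that $a$ processes can decide all but $a-1$ of many agreement instances underlies the simulation of Borowsky and Gafni~\cite{BorowskyG} and simultaneous consensus~\cite{AfekGRRT}.
Our thinning procedure is a fast version of this principle that also bounds the total number of surviving values.
The last two rounds of our epochs follow the pattern of Gafni's adopt-commit~\cite{Gafni}.
Our main lower bound is a valency argument in the style of~\cite{FischerLP}.
The idea that one faulty process can tie up two names is due to Burns and Peterson~\cite{BurnsP}.

\section{Technical Preliminaries}

An algorithm is \emph{wait-free} if every process that keeps taking steps completes each operation it invokes.
For Mining-Names, this means that such a process keeps committing to new names.
The \emph{amortized cost} of a finite execution is the number of reads and writes divided by the number of operations invoked.
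A \emph{moment} is the start of an execution or the point just after one of its events.
We write $\lg$ for the binary logarithm.

\paragraph{Snapshots.}

An atomic snapshot object has one component for each process.
An \emph{update} sets the component of the caller, and a \emph{scan} returns all the components.
The object has wait-free linearizable implementations from read-write registers with each of the following guarantees.
\begin{enumerate}[label=(S\arabic*),nosep]
\item
The amortized cost is $(\log n)^{\cO(1)}$ in all executions (Baig et al.~\cite{BaigHMT}).
\item
For a given bound $B$ on the number of updates, each operation takes $\cO(\log^2 B\log n)$ steps (Aspnes et al.~\cite{AspnesACE}).
\item
Each operation takes $\cO(n)$ steps (Inoue et al.~\cite{InoueMCT}).
\item
Only $n$ single-writer registers, of unbounded size, are used (Afek et al.~\cite{AfekADGMS}).
\end{enumerate}
Our algorithm communicates through a single snapshot object.
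By linearizability, we treat scans and updates as atomic events.
A component has several fields, and an update preserves those that it does not mention.

\paragraph{Rounds.}

Each component stores a \emph{round number} and a \emph{state}.
Initially all round numbers are~$0$ and all states are equal.
After a scan, a process may \emph{advance} as follows.
It finds the largest round number~$\rho$ in the scan.
The set of states stored with this number is its \emph{view of round~$\rho$}.
It computes a new state, and writes it together with the number $\rho+1$ in one update.
Processes advance only while executing \texttt{Acquire}.

Let $\sigma_\rho$ be the first moment at which the number $\rho$ is stored, or $\infty$ if there is none.
A \emph{state of round~$\rho$} is a state stored with the number~$\rho$ at some moment before $\sigma_{\rho+1}$.
A state written later than that appears in no view, and we disregard it.

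\begin{lemma}
\label{lem:rounds}
The views of round $\rho$ consist of states of round~$\rho$, are ordered by inclusion, and all contain the first state of that round.
For $\rho\ge1$, the states of round $\rho$ are written by distinct \texttt{Acquire} operations, and there are at most $k$ of them.
\end{lemma}

\begin{proof}
A process replaces its round number only by a larger one, and the largest number grows by one at a time.
Views of round~$\rho$ are therefore taken during $[\sigma_\rho,\sigma_{\rho+1})$.
In this interval, states with number~$\rho$ are added and never overwritten.
This proves the first claim.
A process writes the number $\rho\ge 1$ at most once.
It scans before $\sigma_\rho$ and updates no earlier than $\sigma_\rho$, so its \texttt{Acquire} is in progress at~$\sigma_\rho$.
At most $k$ such operations are in progress at any moment.
\end{proof}

\paragraph{Averaging.}

The \emph{midpoint} of a finite nonempty set of real vectors is defined in each coordinate as the average of the smallest and the largest value.
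A \emph{simple constraint} on a vector $v$ has the form $v_i\le d$, $v_i\ge d$, or $v_i\le v_j+d$, for a constant~$d$.

\begin{lemma}
\label{lem:averaging}
A simple constraint satisfied by all the vectors in a set is satisfied by their midpoint.
If the states of round $\rho$ are vectors that differ by at most $\delta$ in each coordinate, then the midpoints of the views of round~$\rho$ differ by at most $\delta/2$ in each coordinate.
\end{lemma}

\begin{proof}
Simple constraints are preserved by coordinatewise minimum, by coordinatewise maximum, and by averaging.
For the second claim, fix a coordinate.
Suppose that its values lie in $[d,d+\delta]$, and let $v$ be its value in the first state of the round.
Every view contains that state, so every midpoint has this coordinate in $[(d+v)/2,(d+\delta+v)/2]$.
\end{proof}

\section{Long-Lived Selection}

This section presents algorithm \textsc{Allocate}$(k)$.
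It uses the parameters
\[
\ell=2\lceil\lg k\rceil+4,\qquad
L=2\ell+4,\qquad
J=22\lceil\lg k\rceil+2,\qquad
D=2k^2,\qquad
\lambda=1+\frac1k\ .
\]
Observe that $2^{-\ell}\le 1/(16k^2)$.
\emph{Epoch}~$t\ge1$ consists of the rounds $(t-1)L+1,\ldots,tL$, and we put $T_t=\sigma_{tL}$.

The $i$th \texttt{Acquire} of process $p$ is identified by the integer $(i-1)n+p$, called its \emph{request}.
An \emph{assignment} maps each request to a name or to the symbol~$\bot$, with only finitely many requests mapped to names.
Let $\mu_0$ map every request to~$\bot$.
A set of pairs \emph{covers} a request $r$ if it contains a pair $(r,x)$ for some name~$x$.

\paragraph{The shared data.}

Besides a round number and a state, initially $0$ and $\mu_0$, each component has the following fields.
\begin{itemize}[nosep]
\item
\texttt{held}: a set of names, initially empty.
\item
\texttt{request}, \texttt{guard}, \texttt{claim}: a request, a set of names, and a name, all initially \texttt{null}.
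\item
\texttt{envelope}: a set of assignments with an epoch number as a tag, initially $\{\mu_0\}$ with tag~$0$.
\item
\texttt{roster}: a set of requests with an epoch number as a tag, initially empty with tag~$0$.
\end{itemize}

The next notions are determined by the contents of the snapshot object.
They are thus defined at every moment, and a process evaluates them on its latest scan.

Let $\cK$ be the intersection of the envelopes with the largest tag.
The set of \emph{candidates} of a request $r$ is
\[
K(r)=\{\mu(r):\mu\in\cK\}\ .
\]
It may contain $\bot$.
A request is \emph{announced} if it is in some \texttt{request} field.
An announced request~$r$ is \emph{settled} if $\bot\notin K(r)$.
It is \emph{waiting} if it is not settled and belongs to every roster with the largest roster tag.
A guard $G$ stored with a request $r$ is \emph{valid} if
\[
|G|-1\le \tfrac32\,(|K(r)|-1)\ .
\]
A name is \emph{blocked} if it is in a \texttt{held} or \texttt{claim} field, in a valid guard, or in $K(r)$ for an announced request~$r$.
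Let $\hat h$ be the number of names in the \texttt{held} fields, and let $\hat c$ be the number of announced requests.
A name is \emph{free} if it is not blocked and is at most $\hat h+2\hat c-1$.

\paragraph{The algorithm.}

Figure~\ref{fig:allocate} gives the two operations.
A process announces its request and advances until the request is settled.
It then stops advancing and takes one of its candidates.

Figure~\ref{fig:epoch} specifies the states computed in an epoch.
The first half of an epoch offers free names to waiting requests, and the second half thins the old and the new candidates together.
Rosters are renewed every $J$ epochs, and keep later requests from starving earlier ones.

\begin{figure}[t]
\hrule\FF
\textsf{algorithm} \textsc{Allocate}$(k)$
\FF\hrule\FF

\texttt{Acquire}, with request $r$:
\begin{enumerate}[nosep]
\item
update: $\texttt{request}\leftarrow r$
\item
scan; \texttt{while} $r$ is not settled \texttt{do} \{advance as in Figure~\ref{fig:epoch}; scan\}
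\item
\texttt{repeat}
\begin{enumerate}[nosep]
\item
$G\leftarrow K(r)$; update: $\texttt{guard}\leftarrow G$ and $\texttt{claim}\leftarrow\texttt{null}$
\item
scan; $x\leftarrow\min K(r)$; update: $\texttt{claim}\leftarrow x$
\item
scan
\end{enumerate}
\texttt{until} the guard $G$ is valid
\item
update: add $x$ to \texttt{held}, and set \texttt{request}, \texttt{guard} and \texttt{claim} to \texttt{null}
\item
\texttt{return} $x$
\end{enumerate}

\FF
\texttt{Release}$(x)$: \ update: remove $x$ from \texttt{held}
\FF\hrule
\caption{\label{fig:allocate}
The operations of a process. Each update concerns the component of this process.}
\end{figure}

\begin{figure}[t]
\hrule\FF
\textsf{algorithm} \textsc{Allocate}$(k)$ : the rounds of epoch $t$
\FF\hrule\FF

\begin{description}[itemsep=0.5ex]
\item[\sf Open] (one round).
Take any assignment $\mu$ in the view.
Let $A$ be the set of pairs $(r,\mu(r))$ with $r$ announced and $\mu(r)\ne\bot$.
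Let $j$ be the minimum of the number of free names and the number of waiting requests.
Let $F$ be the $j$ smallest free names and $Q$ the $j$ smallest waiting requests.
The new state is $(A,W,\Phi)$, where $W(x)=|F\cap[x]|$ and $\Phi(r)=|Q\cap[r]|$ for integers $x,r\ge0$.

\item[\sf Mix] ($\ell$ rounds).
The new state consists of the union of the sets $A$ in the view and the midpoint of the vectors $(W,\Phi)$ in the view.

\item[\sf Offer] (one round).
A state $(A,W,\Phi)$ makes an offer to each request $r$ that is not covered by~$A$ and has $\Phi(r)-\Phi(r-1)=1$.
It \emph{offers} to $r$ the least $x$ with $W(x)\ge\lambda\Phi(r)-1$.
Let $S$ consist of the pairs in the sets $A$ in the view, and of the pairs $(r,x)$ such that a state in the view offers $x$ to~$r$.
The new state is $S$, identified with its indicator vector.

\item[\sf Thin] ($\ell$ rounds).
The new state is the midpoint of the view.

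\item[\sf Select] (one round).
Order the pairs lexicographically.
A vector $y$ \emph{accepts} a pair $e$ if
\[
g_y(e):=2D\,y(e)-\sum_{e'\le e}y(e')\ \ge\ D\ .
\]
Let $\nu_y(r)$ be the least $x$ such that $y$ accepts $(r,x)$, or $\bot$ if there is none.
The new state is the set of assignments $\{\nu_y: y \text{ is in the view}\}$.

\item[\sf Close] (one round).
The new state is any assignment in the smallest set in the view.
The same update writes the largest set in the view to \texttt{envelope}, with tag~$t$.
If $J$ divides~$t$, it also writes the set of announced requests to \texttt{roster}, with tag~$t$.
\end{description}
\FF\hrule
\caption{\label{fig:epoch}
How an advancing process computes a state for each round, from its scan and its view of the preceding round. Arbitrary choices are made by a fixed rule.}
\end{figure}

We name states after their rounds, and regard $\mu_0$ as the Close state of epoch~$0$.
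The states of the last Mix round are \emph{mixed}, and those of the last Thin round are \emph{thinned}.
An \emph{Open scan} is a scan from which an Open state is computed.
The Open scans of epoch $t$ occur in $[T_{t-1},T_t)$.
A name is \emph{offered in an epoch} if some mixed state of that epoch offers it.

By Lemma~\ref{lem:rounds}, the Offer states of an epoch are ordered by inclusion, and so are its Select states.
In particular, the smallest and largest sets in the Close round exist.

\paragraph{Offering names.}

Different Open scans may show different free names and different waiting requests.
The offers are nevertheless consistent.

\begin{lemma}
\label{lem:offers}
In each epoch the offers are well defined, and the following hold.
\begin{enumerate}[label=(\alph*),nosep]
\item
If $x$ is offered to $r$, then $x\in F$ in some Open scan and $r\in Q$ in some Open scan.
\item
No name is offered to two different requests.
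\item
If, for every Open state, $A$ covers $r$ or $r\in Q$, then every Offer state covers~$r$.
If $A$ covers $r$ in every Open state, then nothing is offered to~$r$.
\item
An Offer state has at most $D$ pairs.
For each of its pairs $(r,x)$, either $x$ is offered to~$r$, or $x=\mu(r)$ for a Close state $\mu$ of the preceding epoch.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X$ be a positive integer larger than all the members of all the sets~$F$.
Every Open state has these properties:
\begin{itemize}[nosep]
\item
$W(0)=\Phi(0)=0$, and consecutive values of $W$, and of $\Phi$, increase by amounts in $[0,1]$;
\item
all the values are at most $k$, and $\Phi(r)\le W(X)$ for all $r$;
\item
$W(x)=W(x-1)$ if $x$ is in no set $F$, and $\Phi(r)=\Phi(r-1)$ if $r$ is in no set $Q$.
\end{itemize}
These are conjunctions of simple constraints.
By Lemma~\ref{lem:averaging}, the mixed states have the same properties, and their vectors differ by at most $\eta=k2^{-\ell}\le 1/(16k)$ in each coordinate.

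(a) If $\Phi(r)-\Phi(r-1)=1$, then $1\le\Phi(r)\le k$, and so
\[
0<\lambda\Phi(r)-1\le\Phi(r)\le W(X)\ .
\]
Hence the offered name $x$ exists, is positive, and has $W(x)>W(x-1)$.
The third property gives~(a).

(b) Suppose that $(A,W,\Phi)$ offers $x$ to $r$ and $(A',W',\Phi')$ offers $x$ to $r'>r$.
The minimality of~$x$ gives $W(x)\le W(x-1)+1<\lambda\Phi(r)$.
We also have $\Phi'(r')=\Phi'(r'-1)+1\ge\Phi'(r)+1$.
Since $\lambda\le2$, we obtain
\[
W'(x)\ \ge\ \lambda\Phi'(r')-1\ \ge\ \lambda\Phi'(r)+\frac1k\ \ge\ \lambda\Phi(r)-2\eta+\frac1k\ >\ W(x)+\eta\ ,
\]
which is a contradiction.

(c) The property ``$A$ covers $r$ or $\Phi(r)-\Phi(r-1)=1$'' is preserved by a Mix round.
Indeed, either some set in the view covers $r$, and then so does the union, or every vector in the view satisfies the equality, and then so does the midpoint.
A mixed state with this property contributes a pair for~$r$ in the Offer round.
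If all the Open states cover~$r$, then so do all the mixed states, and they make no offer to~$r$.

(d) There are at most $k$ Open states, each with at most $k$ pairs, all taken from Close states of the preceding epoch.
There are at most $k$ mixed states, and each makes at most $k$ offers, because $\Phi$ is nondecreasing with values in $[0,k]$.
\end{proof}

\paragraph{Thinning the candidates.}

For an epoch $t\ge1$ with $T_t<\infty$, let $a_t$ be the number of its distinct Offer states, and let
\[
N_t(r)=\{\nu_y(r): y\text{ is a thinned state of epoch }t\}\ .
\]
The next lemma is the core of the algorithm.
The pairs fall into at most $a_t$ classes, and averaging treats all the pairs of a class alike.
The acceptance rule gives them well separated thresholds, so the processes can disagree on at most one pair of each class.

\begin{lemma}
\label{lem:thinning}
If a name $x$ is in $N_t(r)$, then $(r,x)$ belongs to an Offer state of epoch~$t$.
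If every Offer state of epoch $t$ covers $r$, then $\bot\notin N_t(r)$.
Moreover,
\[
\sum_r\bigl(|N_t(r)|-1\bigr)\le a_t-1\ .
\]
\end{lemma}

\begin{proof}
Let $S_1\subset\cdots\subset S_a$ be the Offer states, where $a=a_t$.
By Lemma~\ref{lem:averaging}, every thinned state~$y$ has values in $[0,1]$, equals $1$ on $S_1$, equals $0$ outside $S_a$, and is constant on each $S_i\setminus S_{i-1}$.
Two thinned states $y$ and $y'$ differ by at most $2^{-\ell}$ in each coordinate.
Since $|S_a|\le D$, every pair $e$ satisfies
\begin{equation}
\label{eq:close}
|g_y(e)-g_{y'}(e)|\le 3D\,2^{-\ell}<\tfrac12\ .
\end{equation}
If $y(e)=1$ then $y$ accepts $e$, and if $y$ accepts $e$ then $y(e)\ge\frac12$.
So the pairs in $S_1$ are accepted by every thinned state, and the pairs outside $S_a$ by none.
This proves the first two claims.

Call a pair \emph{disputed} if it is accepted by some but not all thinned states.
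Suppose that $e<e'$ belong to the same set $S_i\setminus S_{i-1}$ and that $y$ accepts~$e'$.
Since $y(e)=y(e')$, we have
\[
g_y(e)\ge g_y(e')+y(e')\ge D+\tfrac12\ .
\]
By~\eqref{eq:close}, every thinned state accepts~$e$.
Hence each $S_i\setminus S_{i-1}$, for $2\le i\le a$, contains at most one disputed pair, and there are at most $a-1$ disputed pairs in all.

Fix $r$.
Let $x_0$ be the least name such that all thinned states accept $(r,x_0)$, or $\bot$ if there is none.
Every other member of $N_t(r)$ is a name $x$ for which $(r,x)$ is disputed.
Summing over $r$ gives the bound.
\end{proof}

\begin{lemma}
\label{lem:table}
The sets of candidates have the following properties.
\begin{enumerate}[label=(\alph*),nosep]
\item
During $[T_t,T_{t+1})$, the set $\cK$ can only shrink, and it contains every Close state of epoch~$t$.
Each $K(r)$ is nonempty, and is contained in $N_t(r)$ if $t\ge1$.
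\item
If a name $x$ is in $K(r)$ at a moment $\tau$, then there is an epoch $u$ with $T_u\le\tau$ in which $x$ is offered to $r$, and such that $x\in K(r)$ throughout $[T_u,\tau]$.
\item
From the moment a request $r$ becomes settled, and for as long as it is announced, $K(r)$ can only shrink.
In particular, $r$ remains settled.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $t=0$ we have $\cK=\{\mu_0\}$, so let $t\ge 1$.
During the interval the largest envelope tag is~$t$, and envelopes with this tag are added and never overwritten.
Let $V$ be the first Select state of epoch~$t$.
It belongs to every view of the Select round.
So every Close state is a member of~$V$, and every envelope with tag~$t$, however late it is written, is a Select state that includes~$V$.

(b) Let $\tau\in[T_t,T_{t+1})$, and use induction on~$t$.
For $t=0$, no set $K(r)$ contains a name.
For $t\ge1$, part~(a) gives $x\in K(r)$ throughout $[T_t,\tau]$, and $x\in N_t(r)$.
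If $x$ is offered to $r$ in epoch~$t$, take $u=t$.
Otherwise, Lemmas~\ref{lem:thinning} and~\ref{lem:offers}(d) give $x=\mu(r)$ for a Close state $\mu$ of epoch $t-1$.
Then $x\in K(r)$ throughout $[T_{t-1},T_t)$, by~(a), and the inductive hypothesis applies.

(c) By~(a), it suffices to consider a request that is settled just before $T_{t+1}$ and is still announced at~$T_{t+1}$.
By~(b) and Lemma~\ref{lem:offers}(a), it was announced before~$T_t$.
It is therefore announced in all the Open scans of epoch $t+1$.
By~(a), every Close state of epoch~$t$ maps $r$ to a name, so every Open state of epoch $t+1$ covers~$r$.
By Lemmas~\ref{lem:offers}(c,d) and~\ref{lem:thinning}, each member of $N_{t+1}(r)$ is $\mu(r)$ for a Close state $\mu$ of epoch~$t$.
Each such value belongs to $K(r)$ just before~$T_{t+1}$.
\end{proof}

\paragraph{Exclusivity and compactness.}

We first record a property of rosters.
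Let $t_0$ be a multiple of~$J$.
During $[T_{t_0},T_{t_0+J})$, the largest roster tag is $t_0$, and rosters with this tag are added and never overwritten.
Each is either empty or computed from a scan taken before~$T_{t_0}$.
Therefore
\begin{equation}
\label{eq:roster}
\text{a request that is waiting at a moment before $T_{t_0+J}$ was announced before $T_{t_0}$.}
\end{equation}

\begin{lemma}
\label{lem:safety}
Algorithm \textsc{Allocate}$(k)$ satisfies Exclusivity and Compactness.
\end{lemma}

\begin{proof}
Consider a request $r$ that returns~$x$.
Let $\tau_1$ and $\tau_2$ be the moments of its last scans in lines 3(b) and 3(c), respectively.
Let $u$ be an epoch given by Lemma~\ref{lem:table}(b) for $x\in K(r)$ at~$\tau_1$.
By Lemma~\ref{lem:offers}(a), the request is waiting in an Open scan of epoch~$u$.
By~\eqref{eq:roster}, it was announced before~$T_{u-1}$.

We claim that $x$ is blocked at all moments from $T_u$ until the update of the matching \texttt{Release}, if there is one.
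During $[T_u,\tau_1]$, it is in $K(r)$.
The last guard $G$ is written before $\tau_1$ and is valid at~$\tau_2$.
As $K(r)$ only shrinks, this guard contains~$x$ and is valid throughout $[\tau_1,\tau_2]$.
From $\tau_2$ on, $x$ is in the \texttt{claim} field, until one update moves it to the \texttt{held} field.
This proves the claim.

Suppose that another request $r'$ also returns~$x$, with the corresponding epoch~$u'$.
By Lemma~\ref{lem:offers}(b), $u\ne u'$, and we may assume $u<u'$.
By Lemma~\ref{lem:offers}(a), $x$ is free in some Open scan of epoch~$u'$.
That scan occurs after $T_u$ and before $r'$ returns.
By the claim, the \texttt{Release} matching $r$ was invoked before the scan.
This proves Exclusivity.

Similarly, $x$ is free in some Open scan of epoch~$u$.
That scan occurs during the operation~$r$, and $x\le\hat h+2\hat c-1$ at its moment.
Suppose that exactly $i$ operations have then executed line~4 and have not yet returned.
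Then $\hat h\le h+i$ and $\hat c\le c-i$, and so $x\le h+2c-1$.
\end{proof}

\paragraph{The number of steps.}

Surplus candidates are created by advancing processes, and a process advances only after seeing its own request unsettled.
This lets us charge the names blocked by surplus candidates to unsettled and recently settled requests.

\begin{lemma}
\label{lem:room}
Let $t\ge1$ and $\tau\in[T_t,T_{t+1})$.
Let $s$ be the number of announced requests that are not settled at~$\tau$, and let $b$ be the number of requests that became settled during $(T_{t-1},\tau]$.
Then at least $(s-3b)/2$ names are free at~$\tau$.
\end{lemma}

\begin{proof}
The Offer states of epoch $t$ are written by distinct operations.
Each of them saw its request unsettled in a scan during $[T_{t-1},T_t)$, so each is counted in $s$ or in~$b$.
Thus $a_t\le s+b$.

Put $d(r)=|K(r)|-1$, evaluated at~$\tau$.
By Lemmas~\ref{lem:thinning} and~\ref{lem:table}(a), $\sum_r d(r)\le a_t-1$.
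We count the names blocked on behalf of an announced request~$r$.
If $r$ is not settled, then it has no guard and no claim, and $\bot\in K(r)$.
It blocks $d(r)$ names.
If $r$ is settled and has a valid guard, then the guard contains $K(r)$ and the claim, if any, by Lemma~\ref{lem:table}(c).
It blocks at most $1+\frac32d(r)$ names.
Any other settled request blocks at most $|K(r)|+1=2+d(r)$ names.

Hence at most $\hat h+2(\hat c-s)+\frac32(a_t-1)$ names are blocked.
Subtracting this from $\hat h+2\hat c-1$, we find that the number of free names is at least
\[
2s-1-\frac32(a_t-1)\ \ge\ 2s-\frac32(s+b)\ =\ \frac{s-3b}{2}\ ,
\]
as claimed.
\end{proof}

\begin{lemma}
\label{lem:progress}
Let $t_0$ be a multiple of $J$ with $T_{t_0+J}<\infty$.
Every request that belongs to all the rosters with tag $t_0$ becomes settled no later than $T_{t_0+J}$.
\end{lemma}

\begin{proof}
At a moment in $[T_{t_0},T_{t_0+J}]$, let $Z$ be the set of requests that were announced before $T_{t_0}$ and have not yet become settled.
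Let $Y\subseteq Z$ consist of those that belong to all the rosters with tag $t_0$ written so far.
Both sets have at most $k$ elements and can only shrink.
By~\eqref{eq:roster}, $Y$ is the set of waiting requests at every moment of this interval except the last.

A request that becomes settled in $(T_{t_0},T_{t_0+J}]$ was waiting at some earlier moment, by Lemmas~\ref{lem:table}(b) and~\ref{lem:offers}(a).
By~\eqref{eq:roster}, it belongs to $Z$ until it becomes settled.

Divide the interval into the $J/2$ windows $[T_{t-1},T_{t+1}]$, for $t=t_0+1,t_0+3,\ldots,t_0+J-1$.
Fix a window, and let $z$ and $w$ be the sizes of $Z$ and $Y$ at its start.
We claim that at least $z/8$ requests leave $Z$, or at least $w/4$ requests leave~$Y$, during the window.

Suppose that fewer than $z/8$ requests leave~$Z$.
At each Open scan of epoch $t+1$, Lemma~\ref{lem:room} applies with $s\ge 7z/8$ and $b\le z/8$.
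So at least $z/4$ names, and hence at least $\lceil w/4\rceil$ names, are free.
Let $r$ be one of the $\lceil w/4\rceil$ smallest members of $Y$ at the start of the window, and suppose that $r$ is still in $Y$ at~$T_{t+1}$.
In each Open scan of epoch $t+1$, it is then waiting, with rank at most $\lceil w/4\rceil$ among the waiting requests.
Thus $r\in Q$ in every such scan.
Lemmas~\ref{lem:offers}(c) and~\ref{lem:thinning} give $\bot\notin N_{t+1}(r)$.
So $r$ is settled at $T_{t+1}$, which is a contradiction.
This proves the claim.

It follows that each window multiplies $|Z|\cdot|Y|$ by at most $7/8$.
There are $11\lceil\lg k\rceil+1$ windows, and $(7/8)^{11}<1/4$.
The product starts at no more than $k^2$, so it ends below~$1$.
Since $Y\subseteq Z$, the set $Y$ ends empty.
\end{proof}

\begin{theorem}
\label{thm:allocate}
Suppose that at most $k$ \texttt{Acquire} operations are in progress at any moment.
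Then \textsc{Allocate}$(k)$ is a wait-free solution to Allocation.
In the worst case, \texttt{Acquire} performs $\cO(1+\log^2k)$ scans and updates, and \texttt{Release} performs one update.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:safety}, it remains to bound the two loops of \texttt{Acquire}.
Let $\rho$ be the largest round number when a request $r$ is announced.
Let $t_0$ be the least multiple of $J$ with $t_0L\ge\rho+2$.
Every roster with tag $t_0$ is computed from a scan that shows the round number $t_0L-1>\rho$, and so follows the announcement.
Unless $r$ has become settled by $T_{t_0}$, it belongs to all these rosters.
By Lemma~\ref{lem:progress}, it is settled by the time the largest round number reaches
\[
(t_0+J)L\le\rho+2JL+1\ .
\]
Each iteration of line~2 increases the largest round number seen by the process.
So there are at most $2JL+1=\cO(1+\log^2k)$ iterations.

In line~3, the first guard has at most $k$ elements, by Lemmas~\ref{lem:rounds}, \ref{lem:thinning} and~\ref{lem:table}(a).
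If a guard $G$ is found invalid, then the next guard $G'$ satisfies $|G'|-1<\frac23(|G|-1)$.
A guard with one element is always valid.
So this loop has $\cO(1+\log k)$ iterations.
\end{proof}

\begin{corollary}
\label{cor:steps}
Let $k$ be a known bound on the number of concurrent \texttt{Acquire} operations, where $2\le k\le n$.
Allocation, and hence long-lived renaming into $[2\kappa-1]$ for point contention~$\kappa$, has wait-free read-write solutions with each of the following costs per operation:
\begin{enumerate}[label=(\alph*),nosep]
\item
$(\log n)^{\cO(1)}$ amortized steps, in executions of any length;
\item
$\cO(\log^2k\,\log^2m\,\log n)$ worst-case steps, if $m\ge n$ is a known bound on the total number of operations;
\item
$\cO(n\log^2k)$ worst-case steps, in executions of any length.
\end{enumerate}
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:allocate} with (S1), (S2) and (S3), respectively.
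For (b), take $B=\cO(m\log^2k)$, so that $\log B=\cO(\log m)$.
The range of names follows from $h+2c-1\le 2(h+c)-1$.
\end{proof}

\begin{corollary}
\label{cor:fast}
If the point contention $\kappa$ never exceeds a known $k\ge2$, then long-lived renaming into $[2\kappa-1]$ has a wait-free read-write solution with $\cO(k^2\log^2k)$ worst-case steps per operation, in executions of any length.
\end{corollary}

\begin{proof}
A process first obtains an intermediate name $i\le k(k+1)/2$ in $\cO(k^2)$ steps, by the long-lived algorithm of Moir and Garay~\cite{MoirG}.
It then acts as process $i$ in the solution of Corollary~\ref{cor:steps}(c) for $k(k+1)/2$ processes.
It releases $i$ only after releasing its final name.
Between uses, the private memory of the simulated process~$i$ is kept in a shared register.
The contention among the simulated processes is at most that among the real ones.
\end{proof}

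We do not know whether polylogarithmic worst-case cost is possible in executions of unbounded length.

\section{Lower Bounds on Unused Names and Memory}

This section concerns Mining-Names.
A step of a process is a read, a write, or a local action such as committing to a new name.
For a finite execution $\alpha$ and a process $p$, we write $\alpha p$ for $\alpha$ followed by one step of~$p$.
For a set $P$ of processes, a \emph{$P$-extension} of $\alpha$ is obtained by appending zero or more steps of processes in~$P$.

\paragraph{A lower bound on unused names.}

We show that each crash can be made to cost two names.

\begin{lemma}
\label{lem:two-names}
Consider a wait-free solution to Mining-Names, a finite execution $\alpha$, a set $P$ of at least two processes, and $p\in P$.
There are a finite $P$-extension $\alpha'$ of $\alpha$ and two distinct integers with the following properties.
Each of them is committed to in some $P$-extension of~$\alpha$.
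Neither of them is committed to anywhere in any $(P\setminus\{p\})$-extension of~$\alpha'$.
\end{lemma}

\begin{proof}
Running alone after $\alpha$, process $p$ commits to infinitely many integers.
Another process of~$P$, running alone after $\alpha$, commits to all but finitely many integers.
So there is an $i$ such that the $i$th name after $\alpha$ in the first run is also taken in the second run.
In any extension of~$\alpha$, call the $i$th name to which $p$ commits after~$\alpha$ the \emph{outcome}.

Call a finite $P$-extension of $\alpha$ \emph{$x$-valent} if $x$ is the only outcome in its $P$-extensions, and \emph{multivalent} if there are several.
By wait-freedom, there is always at least one.
Execution $\alpha$ is multivalent: $p$ may run alone at once, or after the other process has taken the name that $p$ would have obtained.

There is a multivalent $\beta$ such that $\gamma p$ is not multivalent for any finite $(P\setminus\{p\})$-extension $\gamma$ of~$\beta$.
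Otherwise we could let $p$ take infinitely many steps while keeping the execution multivalent.
Then $p$ would never reach its outcome, contrary to wait-freedom.
Every extension of $\beta$ that has an outcome begins with some such $\gamma p$.
As $\beta$ is multivalent, these executions do not all have the same valency.
Hence there are $\gamma$, a process $q\in P\setminus\{p\}$, and $x\ne y$ such that $\gamma p$ is $x$-valent and $\gamma qp$ is $y$-valent.

The step of $q$ after $\gamma$ writes to some register.
Otherwise $\gamma p$ and $\gamma qp$ would end with the same memory and the same state of~$p$, and running $p$ alone would give the same outcome.
For the same reason, the step of $p$ does not write to this register.
It does access this register, since otherwise $\gamma pq$ and $\gamma qp$ would end in the same configuration.
So the step of $p$ is a read.

Put $\alpha'=\gamma q$.
The executions $\alpha'$, $\gamma pq$ and $\gamma qp$ end with the same memory and the same states of all the processes other than~$p$.
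Neither $x$ nor $y$ has been committed to in $\alpha'$, because $p$ can still obtain $x$ as a new name after $\gamma pq$, and $y$ after $\gamma qp$.
Suppose that some steps of $P\setminus\{p\}$ after $\alpha'$ commit to~$x$.
The same steps do so after $\gamma pq$.
If $p$ then runs alone, it also commits to~$x$, which is forbidden.
The same argument with $\gamma qp$ excludes~$y$.
\end{proof}

\begin{theorem}
\label{thm:lower}
Every wait-free solution to Mining-Names for $n$ processes, with any number of read-write registers, has an infinite execution in which at least $2n-2$ positive integers remain unused.
\end{theorem}

\begin{proof}
Start with the empty execution and with $P$ consisting of all the processes.
Apply Lemma~\ref{lem:two-names} $n-1$ times, each time replacing $\alpha$ by $\alpha'$, crashing $p$, and removing it from~$P$.
Then let the last process run forever.
Each application yields two integers that remain unused.
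They differ from those of the earlier applications, because the processes then in $P$ could still commit to the former and not to the latter.
\end{proof}

\paragraph{A lower bound on memory.}

The next bound also applies to solutions that are only non-blocking.

\begin{theorem}
\label{thm:memory}
For $n\ge2$, Mining-Names cannot be solved with finitely many shared registers that each have finitely many possible values.
\end{theorem}

\begin{proof}
Let a process $q$ run alone from the start.
It commits to all but finitely many integers, and some contents of the shared memory recur at infinitely many moments.
Suppose that $q$ crashes at one of these moments, and a second process $p$ then runs alone.
The infinite set of integers to which $p$ commits does not depend on which of the moments was chosen.
This set contains an integer $x$ to which $q$ commits when running alone.
Choosing a moment after that commitment makes both processes commit to~$x$.
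\end{proof}

\section{Unbounded Selection}

We finish by applying algorithm \textsc{Allocate}$(n)$ without releases.

\paragraph{Mining names.}

Each process repeatedly calls \texttt{Acquire}, and commits to the name as its way of returning from the call.

\begin{theorem}
\label{thm:mining}
This is a wait-free solution to Mining-Names in which the $m$th name committed to is at most $m+2n-2$.
At most $2n-2$ positive integers remain unused in any infinite execution, and no wait-free solution has a smaller bound.
The solution can be implemented with $(\log n)^{\cO(1)}$ amortized steps per name or, alternatively, with $n$ single-writer registers of unbounded size.
\end{theorem}

\begin{proof}
Wait-freedom and distinctness of the names follow from Theorem~\ref{thm:allocate}.
Before the $m$th return we have $h\le m-1$ and $c\le n$.
By Compactness, the first $m$ names all lie in $[m+2n-2]$.
So, for every $m$, at most $2n-2$ members of $[m+2n-2]$ remain unused in an infinite execution.
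Optimality is Theorem~\ref{thm:lower}.
The two implementations use (S1) and (S4).
\end{proof}

The same count shows that Compactness is tight for every $n\ge2$.
A wait-free algorithm that always returned names at most $h+2n-2$ would leave at most $2n-3$ integers unused, contrary to Theorem~\ref{thm:lower}.

\paragraph{Implementing a repository.}

To deposit a value, a process acquires a name~$x$, writes the value to $R[x]$, and acknowledges the index~$x$.
As in~\cite{ChlebusK}, we assume that every process that does not crash keeps receiving values to deposit.

\begin{theorem}
\label{thm:repository}
This is a wait-free repository in which the $m$th acknowledged deposit has index at most $m+2n-2$.
At most $2n-2$ of the registers $R[x]$ remain without a deposit in any infinite execution.
The repository can be implemented with $(\log n)^{\cO(1)}$ amortized steps per deposit.
\end{theorem}

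\begin{proof}
Names are distinct, so each register $R[x]$ is written at most once.
Regard the write to $R[x]$ as taking place between lines 4 and~5 of \texttt{Acquire}, and the acknowledgment as the return.
The processes are asynchronous, so this delay does not affect Theorem~\ref{thm:allocate}.
The bounds now follow as in the proof of Theorem~\ref{thm:mining}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AfekADGMS}
Y.~Afek, H.~Attiya, D.~Dolev, E.~Gafni, M.~Merritt, and N.~Shavit.
Atomic snapshots of shared memory.
\emph{Journal of the ACM}, 40(4), 1993.

\bibitem{AfekGRRT}
Y.~Afek, E.~Gafni, S.~Rajsbaum, M.~Raynal, and C.~Travers.
The $k$-simultaneous consensus problem.
\emph{Distributed Computing}, 22(3), 2010.

\bibitem{AfekM}
Y.~Afek and M.~Merritt.
Fast, wait-free $(2k-1)$-renaming.
In \emph{Proc.\ PODC}, 1999.

\bibitem{AlistarhACGG}
D.~Alistarh, J.~Aspnes, K.~Censor-Hillel, S.~Gilbert, and R.~Guerraoui.
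Tight bounds for asynchronous renaming.
\emph{Journal of the ACM}, 61(3), 2014.

\bibitem{AspnesACE}
J.~Aspnes, H.~Attiya, K.~Censor-Hillel, and F.~Ellen.
Limited-use atomic snapshots with polylogarithmic step complexity.
\emph{Journal of the ACM}, 62(1), 2015. See also the authors' erratum.

\bibitem{AspnesH}
J.~Aspnes and M.~Herlihy.
Wait-free data structures in the asynchronous PRAM model.
In \emph{Proc.\ SPAA}, 1990.

\bibitem{AttiyaBDPR}
H.~Attiya, A.~Bar-Noy, D.~Dolev, D.~Peleg, and R.~Reischuk.
Renaming in an asynchronous environment.
\emph{Journal of the ACM}, 37(3), 1990.

\bibitem{AttiyaF}
H.~Attiya and A.~Fouren.
Polynomial and adaptive long-lived $(2k-1)$-renaming.
In \emph{Proc.\ DISC}, 2000.

\bibitem{BaigHMT}
M.~A. Baig, D.~Hendler, A.~Milani, and C.~Travers.
Long-lived snapshots with polylogarithmic amortized step complexity.
In \emph{Proc.\ PODC}, pages 31--40, 2020.

\bibitem{BorowskyG}
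E.~Borowsky and E.~Gafni.
Generalized FLP impossibility result for $t$-resilient asynchronous computations.
In \emph{Proc.\ STOC}, 1993.

\bibitem{BrodskyEW}
A.~Brodsky, F.~Ellen, and P.~Woelfel.
Fully-adaptive algorithms for long-lived renaming.
In \emph{Proc.\ DISC}, 2006.

\bibitem{BurnsP}
J.~E. Burns and G.~L. Peterson.
The ambiguity of choosing.
In \emph{Proc.\ PODC}, 1989.

\bibitem{ChlebusK}
B.~S. Chlebus and D.~R. Kowalski.
Asynchronous exclusive selection.
arXiv:1512.09314. Preliminary version in \emph{Proc.\ PODC}, 2008.

\bibitem{FischerLP}
M.~J. Fischer, N.~A. Lynch, and M.~S. Paterson.
Impossibility of distributed consensus with one faulty process.
\emph{Journal of the ACM}, 32(2), 1985.

\bibitem{Gafni}
E.~Gafni.
Round-by-round fault detectors: unifying synchrony and asynchrony.
In \emph{Proc.\ PODC}, 1998.

\bibitem{InoueMCT}
M.~Inoue, T.~Masuzawa, W.~Chen, and N.~Tokura.
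Linear-time snapshot using multi-writer multi-reader registers.
In \emph{Proc.\ WDAG}, 1994.

\bibitem{KentrosK}
S.~Kentros and A.~Kiayias.
Solving the at-most-once problem with nearly optimal effectiveness.
\emph{Theoretical Computer Science}, 496, 2013.

\bibitem{MoirA}
M.~Moir and J.~H. Anderson.
Wait-free algorithms for fast, long-lived renaming.
\emph{Science of Computer Programming}, 25(1), 1995.

\bibitem{MoirG}
M.~Moir and J.~A. Garay.
Fast, long-lived renaming improved and simplified.
In \emph{Proc.\ WDAG}, 1996.

\bibitem{Okun}
M.~Okun.
Strong order-preserving renaming in the synchronous message passing model.
\emph{Theoretical Computer Science}, 411, 2010.

\end{thebibliography}

\end{document}
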